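\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{pre}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\IP}{\textsc{IP}}
\newcommand{\Scale}{\textsc{Scale}}
\newcommand{\Count}{\textsc{Count}}
\newcommand{\Cross}{\textsc{Cross}}

\begin{document}
\title{Estimating the Distance Between Unknown Matrices Using\\ $\Oh\big(n/(\eps\sqrt D)+1/\eps^2\big)$ Projections on the Hamming Cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
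\maketitle

\begin{abstract}
\noindent
Let $\A$ and $\B$ be unknown real $n\times n$ matrices that differ in $D$ entries. An {\sc Inner Product} query returns the projection of one row or column on a vector in $\{0,1\}^n$. Bishnu, Ghosh and Mishra estimated $D$ within a factor $1\pm\eps$ using $(n/\sqrt D)\,\mathrm{poly}(\log n,1/\eps)$ queries, and proved a lower bound of $\Omega(n/\sqrt D)$. We show that, for success probability $2/3$, an expected $\Oh\big(\frac{n}{\eps\sqrt D}+\frac1{\eps^2}\big)$ queries suffice, with no logarithmic factor and no knowledge of $D$. This is optimal up to a constant when $D^{-1/2}\le\eps\le 1/4$ and $D\le n^2/256$. For success probability $1-1/\mathrm{poly}(n)$, we show that the expected query complexity is
\[
\Theta\Big(\frac{n\sqrt{\log n}}{\eps\sqrt D}+\frac{n\log n}{\sqrt{\eps D}}+\frac{\log n}{\eps^2}\Big)
\]
when $\eps\le1/4$ and $K(\eps^{-2}\log n+\eps^{-1}\log^2n)\le D\le n^2/\log^9 n$, for a large constant $K$. Finally, given a lower bound $T$ on $D$, a single round of $\Oh\big(n\log^2n/(\eps^2\sqrt T)\big)$ queries succeeds with probability $2/3$. For one round this is optimal up to the factor $\log^2 n$, when $T^{-1/2}\le\eps\le1/4$ and $T\le n^2/1024$.
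\end{abstract}

\section{Introduction}\label{sec:intro}
Counting the entries in which two matrices differ is a basic way of comparing two images, two graphs or two tables of data. When the matrices are large, or can be reached only through an interface, one would like an estimate that does not read them. Bishnu, Ghosh and Mishra~\cite{BGM} studied this task for an interface that computes the dot product of a row or a column with a binary vector. They found the query complexity up to an unspecified polynomial in $\log n$ and $1/\eps$. That polynomial is the whole cost for matrices that differ in a constant fraction of their entries, and it also hides the price of accuracy and of confidence. In this paper we replace it by bounds that are tight up to constants over a wide range of parameters. We also ask how much is lost when all queries must be made at once.

\paragraph*{Notations.}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. A number $P$ is a $(1\pm\eps)$-approximation to $Q$ if $|P-Q|\le\eps Q$. A \emph{line} is a row or a column. We use $r$ for rows, $c$ for columns and $v$ for lines. A random subset of \emph{rate} $p$ contains each element independently with probability $p$. Different calls to a subroutine use independent coins. We count only queries, and not running time.

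\subsection{The query oracle, the problem and our results}
\begin{defi}[Matrix distance]
For $\A,\B\in\R^{n\times n}$, a \emph{mismatch} is a pair $(r,c)$ with $\A(r,c)\ne\B(r,c)$. The set of mismatches is $E$, and the \emph{matrix distance} is $D=|E|$. The number of mismatches on a line $v$ is $d(v)$.
\end{defi}

\begin{description}
\item[{\sc Inner Product} (\IP):] The input is a line of the matrix and a set $S\subseteq[n]$. The answer is the inner product of that line with the indicator vector of $S$.
\end{description}
One \IP{} query to each of $\A$ and $\B$ answers an \IP{} query to $\M=\A-\B$. Our algorithms therefore query $\M$. In upper bounds, $D$ is to be read as $1$ when $\A=\B$.

\paragraph*{Our results.}
The main theorem of~\cite{BGM} gives a $(1\pm\eps)$-approximation to $D$ with probability $1-1/\mathrm{poly}(n)$, using $(n/\sqrt D)\,\mathrm{poly}(\log n,1/\eps)$ queries. We improve it as follows.

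\begin{theo}[{\bf Main result: no logarithmic overhead}]\label{theo:main}
There is an algorithm that has \IP{} access to unknown $\A,\B\in\R^{n\times n}$, takes $\eps\in(0,1)$ and $\delta\in(0,1/3]$, and returns a $(1\pm\eps)$-approximation to $D$ with probability at least $1-\delta$. Its number of queries is
\[
\Oh\left(\Big(\frac{n}{\eps\sqrt D}+\frac1{\eps^2}\Big)\log\frac1\delta\right)
\]
in expectation, and also with probability at least $1-\delta$.
\end{theo}

When $\delta$ is polynomially small, as in~\cite{BGM}, one can do better than paying a factor $\log(1/\delta)$ throughout.

\begin{theo}[{\bf High probability}]\label{theo:high}
There are an absolute constant $K$ and an algorithm with the inputs and the success guarantee of Theorem~\ref{theo:main}, such that the following holds with $L=\ln(n/\delta)$. If $D\ge K(L/\eps^2+L^2/\eps)$, then the expected number of queries is
\[
\Oh\left(\frac{n\sqrt L}{\eps\sqrt D}+\frac{nL}{\sqrt{\eps D}}+\frac{L}{\eps^2}+\frac{L^5}{\eps}\right).
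\]
\end{theo}

Our lower bound holds even if $\A$ is known and $D$ is known within a constant factor.

\begin{theo}[{\bf Lower bound}]\label{theo:lower}
Let $\eps\in(0,1/4]$, $\delta\in(0,1/3]$ and $\ell=\ln(1/\delta)$. Let $1\le T\le n^2/256$ be an integer. Suppose that an algorithm with \IP{} access to $\B\in\R^{n\times n}$ returns a $(1\pm\eps)$-approximation to $D$ with probability at least $1-\delta$ whenever $\A=0$ and $T/4\le D\le5T$. Then on some such input its expected number of queries is
\[
\Omega\left(\min\Big\{\frac{n\sqrt\ell}{\eps\sqrt T}+\frac{\ell}{\eps^2},\;n+T\Big\}+\min\Big\{\frac{n\ell}{\sqrt{\eps T}},\;n\Big\}\right).
\]
\end{theo}

The algorithms above are adaptive, as is that of~\cite{BGM}. A \emph{one-round} algorithm chooses all its queries before it sees any answer.

\begin{theo}[{\bf One round}]\label{theo:one}
Suppose that we are given $\eps\in(0,1)$ and an integer $T$ with $1\le T\le D$.
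\begin{itemize}
\item[(i)] There is a one-round algorithm that makes $\Oh\big(\frac{n\log^2n}{\eps^2\sqrt T}\big)$ \IP{} queries and returns a $(1\pm\eps)$-approximation to $D$ with probability at least $2/3$.
\item[(ii)] If $T^{-1/2}\le\eps\le1/4$ and $T\le n^2/1024$, then every one-round algorithm with this guarantee makes $\Omega\big(\frac{n}{\eps^2\sqrt T}\big)$ queries.
\end{itemize}
\end{theo}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l||c|c|}
\hline
Setting & Upper bound & Lower bound\\
\hline\hline
Previous~\cite{BGM} & $\frac{n}{\sqrt D}\,\mathrm{poly}\big(\log n,\frac1\eps\big)$ & $\Omega\big(\frac n{\sqrt D}\big)$\\
\hline
$\delta=1/3$ & $\Oh\big(\frac{n}{\eps\sqrt D}+\frac1{\eps^2}\big)$ & matching\\
\hline
$\delta=1/\mathrm{poly}(n)$ & $\Oh\big(\frac{n\sqrt{\log n}}{\eps\sqrt D}+\frac{n\log n}{\sqrt{\eps D}}+\frac{\log n}{\eps^2}\big)$ & matching\\
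\hline
One round, $D\ge T$, $\delta=1/3$ & $\Oh\big(\frac{n\log^2n}{\eps^2\sqrt T}\big)$ & $\Omega\big(\frac{n}{\eps^2\sqrt T}\big)$\\
\hline
\end{tabular}
\caption{Expected number of \IP{} queries, in the ranges of Remark~\ref{rem:range} and Theorem~\ref{theo:one}.}
\end{table}

\begin{rem}[Where the bounds match]\label{rem:range}
Consider the worst case over inputs at distance $\Theta(D)$, with $\eps\le1/4$ and $D\le n^2/256$. For $\delta=1/3$, Theorem~\ref{theo:main} is optimal whenever $\eps\ge D^{-1/2}$. For smaller $\eps$ the lower bound is $\Omega(n+D)$, and all of $\M$ can be recovered with $\Oh((n+D)\log n)$ queries by Lemma~\ref{lem:recover}. For $\delta\le1/\mathrm{poly}(n)$ we have $L=\Theta(\ell)$. Theorem~\ref{theo:high} is then optimal, under its hypothesis, whenever $D\le n^2/L^9$ or $\eps\le L^{-4}$, since either condition absorbs the term $L^5/\eps$.
\end{rem}

\subsection{Related work}
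The mismatches are the edges of a bipartite graph on the lines, so our problem is a form of edge counting. Sublinear edge counting goes back to Feige~\cite{Feige} and to Goldreich and Ron~\cite{GR}, whose hidden clique we use for one part of Theorem~\ref{theo:lower}. It has also been studied with independent set queries~\cite{BHRRS,AHL}, and without adaptivity under other oracles~\cite{AMM,BCDGM}.

Apart from~\cite{BGM}, two papers are closest to ours. T\v{e}tek and Thorup~\cite{TT} count $m$ edges with $\widetilde\Oh(n/(\eps\sqrt m)+1/\eps^2)$ queries to an oracle that gives degrees and lists neighbors in the order of a random hash. They also prove a lower bound of $\Omega(n/(\eps\sqrt m))$ for $\eps\ge\sqrt m/n$, even when a query returns a whole neighborhood. Thus the shape of the bound in Theorem~\ref{theo:main} appears in their work up to logarithms, and the first term of Theorem~\ref{theo:lower} for constant $\delta$ is theirs. In Section~\ref{sec:high} we adapt their way of finding high-degree vertices through a shared hash. Klusowski and Wu~\cite[Section 2.2.1]{KW} assume that the whole neighborhoods of random vertices are observed. They remove all covariances by giving a negative weight to edges with both ends sampled. Identity~\eqref{eq:identity} below is the bipartite form of their estimator.

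An \IP{} query gives neither a degree nor a neighbor, and nonzero entries may cancel in it. The subroutines of~\cite{BGM} for degrees and neighbors each lose logarithmic factors. Our main algorithm never asks for a neighbor. It relies on an unbiased counter that tolerates cancellation at constant overhead. On the lower bound side, a term $1/\eps^2$ usually comes from the communication complexity of Gap-Hamming~\cite{CR}. That route loses the bit length of an answer, so we give a direct argument for real answers.

We also use debiasing by random truncation~\cite{McLeish,RG}, and a sampler that combines $\ell_0$-sampling~\cite{JST} with priority sampling~\cite{DLT}.

\paragraph*{Organization of the paper.}
Sections~\ref{sec:main}, \ref{sec:high} and~\ref{sec:one} prove Theorems~\ref{theo:main}, \ref{theo:high} and~\ref{theo:one}(i), respectively. The lower bounds are in Section~\ref{sec:lower}. Appendix~\ref{sec:prob} states the concentration inequalities that we cite.

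\section{Matrix distance without logarithmic factors}\label{sec:main}
Theorem~\ref{theo:main} follows from an estimator with a parameter $\theta$. One should think of $\theta$ as a guess for $\eps\sqrt D$.

\begin{lem}[{\bf Unbiased estimation with a parameter $\theta$}]\label{lem:cross}
For every $\theta>0$ there is an algorithm $\Cross(\theta)$ that makes $\Oh(n/\theta+D/\theta^2)$ queries in expectation and returns $Z$ with $\E Z=D$ and $\Var Z\le K_*\theta^2D$. Here $K_*$ is an absolute constant.
\end{lem}

\subsection{Technical preliminaries for Lemma~\ref{lem:cross}}\label{sec:prelim}
Fix a line $v$ and a set $S$ of its positions. Let $k$ be the number of mismatches in $S$. We shall estimate $k$ without bias, with variance $\Oh(k)$ and cost $\Oh(1+k)$. Cancellations are controlled by the following classical bound.

\begin{pre}[{\bf Erd\H{o}s~\cite{Erdos}}]\label{pre:lo}
Given $m$ nonzero reals, a random subset of rate $1/2$ has sum $0$ with probability at most $\binom{m}{\lfloor m/2\rfloor}2^{-m}\le(1+m)^{-1/2}$.
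\end{pre}
In particular, if $k\ge1$, a query on a random subset of $S$ of rate $1/2$ has a nonzero answer with probability at least $1/2$.

\begin{lem}[{\bf Finding the scale}]\label{lem:scale}
There is an algorithm $\Scale(v,S)$ that makes $\Oh(\log(2+k))$ queries in expectation and returns a positive integer $\Lambda$ with $\E\Lambda=\Oh(1+k)$ and $\E\Lambda^{-9}\le3(1+k)^{-9}$.
\end{lem}
\begin{proof}
In stage $i=0,1,\dots$, query $20$ independent random subsets of $S$ of rate $2^{-i-1}$. Return $\Lambda=2^i$ at the first stage in which all answers are $0$. Once $2^i\ge40k$, a stage fails to stop with probability at most $20k2^{-i-1}\le1/4$. This gives the bounds on the cost and on $\E\Lambda$.

A subset of rate $2^{-i-1}$ is a random half of a subset of rate $2^{-i}$. The latter contains $Y\sim\mathrm{Bin}(k,2^{-i})$ mismatches, and $\E\frac1{1+Y}\le\frac{2^i}{1+k}$. By Proposition~\ref{pre:lo} and Jensen's inequality, an answer in stage $i$ is $0$ with probability at most $(2^i/(1+k))^{1/2}$. Hence
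\[
\E\Lambda^{-9}\le(1+k)^{-9}+\sum_{2^i\le1+k}2^{-9i}\Big(\frac{2^i}{1+k}\Big)^{10}\le3(1+k)^{-9}.\qedhere
\]
\end{proof}

\begin{lem}[{\bf Counting a few mismatches}]\label{lem:few}
For every real $t\ge1$, an expected $\Oh(t^2)$ queries give an estimate $X\ge0$ with $\E X=k$ and $\Var X=\Oh(k^{10}/t^4)$.
\end{lem}
\begin{proof}
In \emph{throw} $j=1,2,\dots$, put the elements of $S$ independently and uniformly into $j$ boxes, and count the boxes whose sum is nonzero. This takes $j$ queries. Let $m_j$ be the largest count in the first $j$ throws, and let $m_0=0$. Then $m_j\le k$, with equality as soon as a throw separates all the mismatches.

Put $\rho_j=\min\{1,(t/j)^3\}$. Independently of the throws, draw $J$ with $\pr(J\ge j)=\rho_j$. Perform only the first $J$ throws, and return
\[
X=\sum_{j\le J}\frac{m_j-m_{j-1}}{\rho_j}.
\]
The expected cost is $\sum_jj\rho_j=\Oh(t^2)$.

If $k=0$ then $X=0$. Otherwise let $\tau$ be the first $j$ with $m_j=k$, in the infinite sequence of throws. Each throw with $j\ge k^2$ separates the mismatches with probability at least $1/2$, so $\E\tau^4=\Oh(k^8)$. Now condition on all the throws. The mean of $X$ telescopes to $k$. If $\tau\le t$, then $X=k$. If $\tau>t$, then $0\le X\le k/\rho_\tau$, so the second moment is at most $k^2/\rho_\tau\le k^2(\tau/t)^4$. Averaging over the throws proves the variance bound.
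\end{proof}

\begin{lem}[{\bf Counting mismatches at constant overhead}]\label{lem:count}
For every real $t\ge1$ there is an algorithm $\Count(v,S,t)$ that makes $\Oh(t^2(1+k))$ queries in expectation and returns $X\ge0$ with $\E X=k$ and $\Var X=\Oh(k/t^4)$.
\end{lem}
\begin{proof}
Compute $\Lambda=\Scale(v,S)$ and put the elements of $S$ independently and uniformly into $\Lambda$ parts. Apply Lemma~\ref{lem:few} to each part and add the results. The expected cost is $\Oh(t^2\,\E\Lambda)$.

Given the parts, the mean is exactly $k$ and the variance is $\Oh(t^{-4}\sum_ik_i^{10})$, where $k_i$ is the number of mismatches in part $i$. Given $\Lambda$, each $k_i$ is binomial with mean $\mu=k/\Lambda$, so its tenth moment is $\Oh(\mu+\mu^{10})$. By Lemma~\ref{lem:scale},
\[
\Var X=\Oh\big(t^{-4}(k+k^{10}\,\E\Lambda^{-9})\big)=\Oh(k/t^4).\qedhere
\]
\end{proof}

We write $\Count(v,S)$ when $t=1$. Suppose that $S$ is itself random, with its elements chosen independently. Then $\Var k\le\E k$, so $X=\Count(v,S)$ satisfies
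\begin{equation}\label{eq:count}
\E X=\E k,\qquad \Var X=\Oh(\E X),\qquad \text{expected cost}=\Oh(1+\E X).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:cross}}
If $\theta<1$, return $\sum_r\Count(r,[n],\theta^{-1/2})$. By Lemma~\ref{lem:count}, this has mean $D$, variance $\Oh(\theta^2D)$ and expected cost $\Oh((n+D)/\theta)$, as required. For $\theta\ge1$ the algorithm is as follows.
\begin{enumerate}
\item Choose a set $R$ of rows and a set $C$ of columns, each of rate $1/\theta$.
\item For every line $v\in R\cup C$, choose an independent set $S_v$ of positions, of rate $1/\theta$.
\item Return
\[
Z=\theta^2\Big(\sum_{r\in R}\Count(r,S_r)+\sum_{c\in C}\Count(c,S_c)-\sum_{r\in R}\Count(r,C)\Big).
\]
\end{enumerate}

\paragraph*{The error from choosing the lines.}
Let $x_v=\theta$ if $v\in R\cup C$, and $x_v=0$ otherwise. Given $R$ and $C$, the mean of $Z$ is the left side of
\begin{equation}\label{eq:identity}
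\sum_{(r,c)\in E}(x_r+x_c-x_rx_c)=D-\sum_{(r,c)\in E}(x_r-1)(x_c-1).
\end{equation}
The variables $x_v-1$ are independent, with mean $0$ and variance $\theta-1$. Two distinct mismatches differ in their row or in their column, so the terms of the sum on the right are uncorrelated. Thus~\eqref{eq:identity} has mean $D$ and variance $(\theta-1)^2D$.

\paragraph*{The error from counting, and the query complexity.}
Given $R$ and $C$, the calls to \Count{} are independent. Let $W$ be the sum of their conditional means, so that $\E W=3D/\theta^2$. By~\eqref{eq:count}, the conditional variance of $Z$ is $\Oh(\theta^4W)$, and the conditional expected cost is $\Oh(|R|+|C|+W)$. Taking expectations proves the lemma.\qed

\subsection{Proof of Theorem~\ref{theo:main}}
Put $a=10\sqrt{K_*}$. Go through the guesses $T=n^2,n^2/2,n^2/4,\dots$ as long as $T>1/4$. For each guess compute $Z_T=\Cross(\sqrt T/a)$. At the first guess with $Z_T\ge T$, stop and return $\max\{0,\Cross(\eps\sqrt T/a)\}$. If there is no such guess, return $0$. When $D=0$ this returns $0$ after $\Oh(n)$ expected queries, so assume $D\ge1$.

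We have $\Var Z_T\le TD/100$, and Chebyshev's inequality gives three bounds.
\begin{itemize}
\item A guess $T\ge2D$ stops the search with probability at most $D/(25T)$. These sum to at most $0.04$.
\item A guess $T\le D/2$ fails to stop it with probability at most $0.02$. Some guess $T_0$ lies in $(D/4,D/2]$.
\item If the search stops at $T<2D$, the output is wrong with probability at most $0.02$.
\end{itemize}
So the error probability is at most $0.08$.

A guess $T$, together with a possible final call, costs $\Oh(n/(\eps\sqrt T)+D/(\eps^2T))$ in expectation. The guesses $T\ge T_0$ contribute a geometric sum. The guess $T_0/2^j$ is reached with probability at most $0.02^j$, and its cost bound is at most $2^j$ times that of $T_0$. Hence the expected cost is at most some $Q=\Oh(n/(\eps\sqrt D)+1/\eps^2)$.

Finally, run $\Theta(\log(1/\delta))$ independent copies, which take turns to make one query each. Stop when three quarters of them have finished, and return the median of their outputs. By Markov's inequality, a copy needs more than $10Q$ queries with probability at most $0.1$. By the Chernoff bound, with probability at least $1-\delta$, fewer than a quarter of the copies are wrong and fewer than a quarter need more than $10Q$ queries. The median is then correct and the cost is $\Oh(Q\log(1/\delta))$. The same bound holds in expectation by linearity.\qed

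\section{Matrix distance with high probability}\label{sec:high}
In this section we prove Theorem~\ref{theo:high}. We need one more standard subroutine.

\begin{lem}[{\bf Sparse recovery}]\label{lem:recover}
Let $S$ be a set of positions on a line, let $s\ge1$ be an integer and let $\eta\in(0,1)$. One round of $\Oh(s\log n+\log(1/\eta))$ queries does the following with probability at least $1-\eta$. It lists the mismatches in $S$ if there are at most $s$, and otherwise reports that there are more.
\end{lem}
\begin{proof}
Let $\mathbf z$ be the line of $\M$ restricted to $S$. Query $m\ge4s$ random subsets of $S$ of rate $1/2$. Output the support of an $s$-sparse vector consistent with the answers, if there is one.

For $W\subseteq S$ with $|W|\le s$, consider the span of $\mathbf z$ and the unit vectors indexed by $W$. It has dimension at most $s+1$. While the queries have a nonzero common kernel in this space, the next query lowers the dimension of that kernel with probability at least $1/2$. So the kernel stays nonzero with probability at most $\pr(\mathrm{Bin}(m,1/2)\le s)\le e^{-m/16}$. Take a union bound over the at most $(n+1)^s$ sets $W$. If all these kernels are zero, every consistent $s$-sparse vector equals $\mathbf z$.
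\end{proof}

Call an event \emph{negligible} if its probability is at most $e^{-10L}$. By trying $s=1,2,4,\dots$, we can list $k$ mismatches with $\Oh((1+k)L)$ queries, where the failure of each try is negligible.

\paragraph*{Overview of the algorithm.}
The error term in~\eqref{eq:identity} has a small variance, but lines with many mismatches give it heavy tails. We sample such lines at a higher rate, which gives the error Gaussian tails in the range we need. Only a few sampled lines are of this kind, so we can afford logarithmic factors to find them. The three sums in~\eqref{eq:identity} are still estimated by \Count.

\subsection{Proof of Theorem~\ref{theo:high}}
We shall exclude fewer than $(n/\delta)^4$ negligible events, whose total probability is at most $(\delta/n)^6$. If the algorithm ever reaches $n^2$ queries, it reads $\M$ entry by entry instead. The excluded events therefore add $\Oh(1)$ to the expected cost.

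\paragraph*{Parameters.}
By Theorem~\ref{theo:main}, an expected $\Oh(nL/\sqrt D)$ queries give $T\in[D/2,3D/2]$, outside a negligible event. Let $\kappa>0$ be a small absolute constant, to be fixed at the end. In error bounds, the implied constants do not depend on $\kappa$. Put
\[
\theta_0=\kappa\min\big\{\eps\sqrt{T/L},\ \sqrt{\eps T}/L\big\}.
\]
If $\theta_0<1$, use Theorem~\ref{theo:main} with failure probability $\delta/2$. This case does not arise under the hypothesis on $D$, if we take $K=2/\kappa^2$. Otherwise let $\theta$ be the largest power of $2$ not exceeding $\theta_0$, and let $\Delta=\kappa\eps T/(L\theta)$. Then
\begin{equation}\label{eq:param}
\theta\sqrt{TL}\le\kappa\eps T,\qquad \theta\Delta L=\kappa\eps T,\qquad \theta L\le\kappa\Delta,\qquad \theta\le\kappa\eps\Delta.
\end{equation}

\paragraph*{Weights.}
We define the following quantities for all lines, although the algorithm computes only a few of them. Let $\lambda(v)$ be the median of $\Oh(L)$ runs of $\Scale(v,[n])$. By Lemma~\ref{lem:scale}, Markov's inequality and the Chernoff bound, $\lambda(v)$ is within a factor $K_0$ of $1+d(v)$ outside a negligible event, where $K_0$ is an absolute constant. Assume that this holds for every line. Let $w(v)$ be the least power of $2$ that is at least $\max\{1,\lambda(v)/\Delta\}$. Since $\Delta\ge1/\kappa$ is large,
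\begin{equation}\label{eq:weights}
d(v)\le K_0w(v)\Delta,\qquad\text{and}\qquad d(v)\ge\frac{w(v)\Delta}{4K_0}\quad\text{if } w(v)\ge2.
\end{equation}

Put $b(v)=\theta/w(v)$ and $\beta=K_0\theta\Delta$. Draw independent uniform values $h(v)\in[0,1]$, and call $v$ \emph{selected} if $h(v)\le1/b(v)$. Let $x_v=\max\{1,b(v)\}$ if $v$ is selected, and $x_v=0$ otherwise. Given the weights, the $x_v$ are independent with mean $1$, and
\begin{equation}\label{eq:x}
|x_v-1|\le b(v)\le\theta,\qquad \Var x_v\le b(v),\qquad b(v)d(v)\le\beta.
\end{equation}

\paragraph*{Finding the selected lines.}
Do the following for each of the $\Oh(\log n)$ powers of two $w$ with $2\le w\le4K_0n/\Delta$. Let $V_w$ be the set of columns with $h(c)\le w/\theta$. Make each row a \emph{pilot} independently with probability $p_w=80K_0L/(w\Delta)$, which is at most $1$ by~\eqref{eq:param}. Query each pilot on its own random subset of $V_w$ of rate $1/2$. If the answer is nonzero, list the mismatches of the pilot in $V_w$ and \emph{report} their columns. Do the same with rows and columns interchanged. Then compute $w(v)$ for every reported line.

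Consider a selected column of weight $w\ge2$. It lies in $V_w$. Each row with which it forms a mismatch reports it independently with probability at least $p_w/2$, provided the listings are correct. By~\eqref{eq:weights}, it is missed with probability at most $e^{-10L}$. The same holds for rows. So, outside negligible events, an unreported line is selected exactly when $h(v)\le1/\theta$, and in that case its weight is $1$. The algorithm therefore knows every $x_v$, and it knows $b(v)$ for every selected line.

The expected number of pilots is $\Oh(nL/\Delta)=\Oh(n/\theta)$. For each $w$, the expected number of mismatches between pilots and $V_w$ is at most $Dp_ww/\theta=\Oh(L^2/\eps)$. Each costs $\Oh(L)$ queries to list, and an expected $\Oh(L\log n)$ queries for the weight of its line. Here we use that reporting is independent of the coins that define the weights. The total is $\Oh(n/\theta+L^5/\eps)$.

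\paragraph*{The error from choosing the lines.}
Let $\Sigma_1$, $\Sigma_2$ and $\Sigma_3$ be the sums of $x_r$, $x_c$ and $x_rx_c$ over $(r,c)\in E$. We apply Proposition~\ref{pre:glz} to the kernels $(x_r-1)(x_c-1)$ for $(r,c)\in E$, and $0$ for the other pairs. By~\eqref{eq:x}, its first three parameters satisfy
\[
a_1\le\theta^2,\qquad a_2^2\le\max_v b(v)^2d(v)\,\theta\le\theta^2\beta,\qquad a_3^2\le\theta^2D.
\]
For the fourth, write $\|\cdot\|$ for the $L^2$ norm and use the Cauchy--Schwarz inequality twice:
\begin{align*}
\E\sum_{(r,c)\in E}(x_r-1)(x_c-1)f_r(x_r)g_c(x_c)
&\le\sum_{(r,c)\in E}\sqrt{b(r)b(c)}\,\|f_r\|\,\|g_c\|\\
&\le\Big(\sum_rb(r)d(r)\|f_r\|^2\Big)^{1/2}\Big(\sum_cb(c)d(c)\|g_c\|^2\Big)^{1/2}.
\end{align*}
Hence $a_4\le\beta$. By~\eqref{eq:identity} and~\eqref{eq:param}, outside a negligible event,
\begin{equation}\label{eq:chaos}
|\Sigma_1+\Sigma_2-\Sigma_3-D|=\Oh\big(\theta\sqrt{DL}+\beta L+\theta\sqrt\beta L^{3/2}+\theta^2L^2\big)=\Oh(\kappa\eps D).
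\end{equation}
The third term here is the geometric mean of the second and the fourth.

We need two rough bounds as well. The terms $(x_v-1)d(v)$ are bounded by $\beta$ and have total variance at most $2\beta D$. So Bernstein's inequality gives $\Sigma_1,\Sigma_2=\Oh(D)$, and then $\Sigma_3=\Oh(D)$ by~\eqref{eq:chaos}. It also gives, for every row $r$,
\begin{equation}\label{eq:row}
b(r)\sum_{c:(r,c)\in E}x_c=\Oh\big(b(r)(d(r)+\theta L)\big)=\Oh(\beta).
\end{equation}
Each of these fails only on a negligible event. From now on, fix $x$ for which they hold.

\paragraph*{Estimating the three sums.}
Both $\Sigma_1$ and $\Sigma_3$ have the form $\sum_{(r,c)\in E}x_ru_c$, with known numbers $0\le u_c\le\theta$. The sum $\Sigma_2$ is treated like $\Sigma_1$, using columns. Make $x_r/b(r)$ copies of each selected row $r$. This is an integer, since $b(r)$ is a power of $2$. For each copy, form a set $S$ that contains each column $c$ independently with probability $b(r)u_c/\theta^2\le1$, and compute $X=\theta^2\,\Count(r,S)$. By~\eqref{eq:count},
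\[
\mu:=\E X=b(r)\sum_{c:(r,c)\in E}u_c,\qquad \Var X=\Oh(\theta^2\mu).
\]
The means add up to the required sum, which is $\Oh(D)$. By~\eqref{eq:x} and~\eqref{eq:row}, each mean is at most $\beta'=K_1\beta$, for an absolute constant $K_1\ge1$.

Our estimate is the sum of $\min\{X,2\beta'\}$ over all copies. The truncation removes at most $(X-\mu)^2/\beta'$ from $X$. So the total bias is $\Oh(\theta^2D/\beta)$, which is $\Oh(\kappa\eps D)$ by~\eqref{eq:param}. Truncation is $1$-Lipschitz and so does not increase variances. By Bernstein's inequality, the estimate is within $\Oh(\theta\sqrt{DL}+\beta L)=\Oh(\kappa\eps D)$ of its mean, outside a negligible event.

\paragraph*{Output and query complexity.}
Return the estimate of $\Sigma_1+\Sigma_2-\Sigma_3$. By~\eqref{eq:chaos} its error is $\Oh(\kappa\eps D)$, which is at most $\eps D$ once $\kappa$ is small enough. By~\eqref{eq:weights}, the expected number of copies is $\Oh(\sum_vw(v)/\theta)=\Oh(n/\theta+D/(\theta\Delta))$. By~\eqref{eq:count}, the calls to \Count{} cost $\Oh(1)$ for each copy, plus $\Oh(D/\theta^2)$ in all. The total expected cost is thus
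\[
\Oh\Big(\frac{nL}{\sqrt D}+\frac n\theta+\frac D{\theta^2}+\frac{L^5}\eps\Big),
\]
and substituting $\theta$ gives the theorem.\qed

\section{Matrix distance in one round}\label{sec:one}
The algorithm \Count{} spends more queries on lines with more mismatches, which is impossible in one round. We replace it by a sampler whose cost does not depend on the input.

\begin{lem}[{\bf Sampling mismatches in one round}]\label{lem:sample}
Let $S$ be a set of positions on a line, containing $k$ mismatches. There is a one-round procedure that makes an expected $\Oh(\log n)$ calls to Lemma~\ref{lem:recover} with $s=2$. If these calls never err, it returns random weights $(u_j)_{j\in S}$, supported on at most two mismatches, with $\E u_j=1$ and $\E u_j^2=\Oh(k)$ for every mismatch $j$.
\end{lem}
\begin{proof}
Let $S_0=S$, and let $S_{i+1}$ be a random subset of $S_i$ of rate $1/2$. Call Lemma~\ref{lem:recover} on each nonempty $S_i$. Take the least $i$ for which $S_i$ has at most two mismatches, and give each of them weight $2^i$.

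Fix a mismatch $j$ and the random choices of all other positions. Let $I$ be the least $i$ for which $S_i\setminus\{j\}$ has at most one mismatch. Then $u_j=2^I$ if $j\in S_I$, and $u_j=0$ otherwise. So $\E u_j=1$ and $\E u_j^2=\E2^I$. Since $\pr(I>i)\le k^24^{-i}$, we have $\E2^I=\Oh(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:one}(i)]
If $\eps<1/n$, reading all of $\M$ is within the bound, so assume $\eps\ge1/n$. For now, suppose that sparse recovery never errs. Put $p=T^{-1/2}$. We describe one trial.

Give each line $v$ its own random set of positions of rate $p$. Call $v$ \emph{light}, and put $\sigma_v=1$, if this set contains no mismatch. Otherwise call $v$ \emph{heavy} and put $\sigma_v=0$. Choose a set $R$ of rows and a set $C$ of columns, each of rate $p$. For $v\in R\cup C$, find $\sigma_v$ by Lemma~\ref{lem:recover}, and let $\hat d(v)$ be the sum of the weights that Lemma~\ref{lem:sample} returns on the whole line. For $r\in R$, also let $(u^r_c)_{c\in C}$ be the weights that it returns on row $r$ with $S=C$. None of these queries depends on an answer. The trial returns
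\[
Z=\frac1p\sum_{v\in R\cup C}\sigma_v\hat d(v)+\frac1{p^2}\sum_{r\in R}\sum_{c\in C}(1-\sigma_r-\sigma_c)u^r_c.
\]

Condition on $\sigma$. Each mismatch contributes $\sigma_r+\sigma_c+(1-\sigma_r-\sigma_c)=1$ to the mean, so the mean is $D$. Let $H$ be the number of heavy lines, and put
\[
\Phi=\sum_vd(v)\big(\sigma_vd(v)+H\big).
\]
Since $\E\hat d(v)^2=\Oh(d(v)^2)$, the first term of $Z$ has variance $\Oh(\Phi/p)$.

The coefficient $1-\sigma_r-\sigma_c$ is $\pm1$ if $\sigma_r=\sigma_c$, and $0$ otherwise. Let $a(v)$ count the mismatches $(r,c)$ on $v$ with $\sigma_r=\sigma_c$. Then $a(v)\le d(v)$ and $a(v)\le\sigma_vd(v)+H$. Write $d_C(r)$ and $a_C(r)$ for the counts restricted to $C$. Given $C$, the rows contribute independently to the second term of $Z$. By Lemma~\ref{lem:sample}, its conditional variance is $\Oh(p^{-3}\sum_rd_C(r)a_C(r))$. As $\E[d_C(r)a_C(r)]\le p^2d(r)a(r)+pa(r)$, this has expectation $\Oh(\Phi/p+D/p^2)$. Its conditional mean is a sum of independent contributions of the columns, with variance at most $\sum_ca(c)^2/p\le\Phi/p$.

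Now average over $\sigma$. We have $\E[\sigma_vd(v)]=d(v)(1-p)^{d(v)}\le1/p$ and $\E H\le2pD$. So $\E\Phi=\Oh(D/p+pD^2)$, and
\[
\Var Z=\Oh(D/p^2+D^2)=\Oh(DT+D^2)=\Oh(D^2).
\]
The average of $\Oh(1/\eps^2)$ trials is therefore a $(1\pm\eps)$-approximation with probability at least $0.9$.

The expected number of calls to Lemma~\ref{lem:recover} is $\Oh(pn\log n/\eps^2)$, which is polynomial in $n$. With $\Oh(\log n)$ queries for each call, all of them succeed with probability at least $0.99$. Finally, give up if the number of planned queries exceeds $100$ times its expectation. This makes the query bound hold always, and adds at most $0.01$ to the error.
\end{proof}

\section{Lower bound results}\label{sec:lower}
Throughout this section $\A=0$. As usual, the decisions of an algorithm are measurable functions of its coins and of the answers.

\subsection{Proof of Theorem~\ref{theo:lower}}
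Let $Q$ bound the expected number of queries on all inputs with $T/4\le D\le5T$. By taking the median of a constant number of runs, we may assume $\delta\le1/100$, so that $\ell\ge4.6$. Put
\[
k=\big\lfloor\min\{T,\ell/\eps^2\}\big\rfloor,\qquad g=\lceil3\eps k\rceil.
\]
Then $1\le g\le k$, $g^2/k\le18\eps^2k+2\le20\ell$, and $(1+\eps)k<(1-\eps)(k+g)$. It suffices to prove the three bounds
\[
Q=\Omega(k),\qquad Q=\Omega\big(n\sqrt{k/T}\big),\qquad Q=\Omega\big(\min\{n\ell/\sqrt{\eps T},\,n\}\big).
\]
The first two are reductions from approximate counting of bits. Let $\mathcal U_j$ be the uniform distribution on the strings $\xi\in\{0,1\}^N$ with exactly $j$ ones.

\begin{lem}[{\bf Counting bits}]\label{lem:bits}
Let $N\ge4k$. Suppose that a randomized procedure reads at most $N/1000$ bits of $\xi$, and accepts with probability at least $1/2$ under $\mathcal U_k$. Then it accepts with probability at least $2\delta$ under $\mathcal U_{k+g}$.
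\end{lem}
\begin{proof}
Make the procedure reject once it has seen more than $k/2$ ones. Under $\mathcal U_k$ it sees at most $k/1000$ ones in expectation, so it still accepts with probability at least $0.49$. Suppose that it has read $i$ bits, of which $j\le k/2$ are ones. The next bit is a one with probability $p=\frac{k-j}{N-i}$ under $\mathcal U_k$, and $p'=\frac{k+g-j}{N-i}$ under $\mathcal U_{k+g}$. The Kullback--Leibler divergence of this step is at most
\[
\frac{(p-p')^2}{p'(1-p')}=\frac{g^2}{(k+g-j)(N-i-k-g+j)}\le\frac{8g^2}{kN}.
\]
By the chain rule, the divergence of the transcripts is at most $0.16\ell$. Let $\alpha$ be the acceptance probability under $\mathcal U_{k+g}$. Data processing gives $0.49\ln(1/\alpha)-\ln2\le0.16\ell$. Hence $\ln(1/\alpha)\le\ell/3+1.5\le\ell-\ln2$.
\end{proof}

\paragraph*{The first bound: description of $\B$.}
Let $N=4k$ and $u=\lfloor T/k\rfloor$. Fix $N$ disjoint groups of $u$ entries each. For a large number $\Gamma$, let $y_1,\dots,y_N$ be independent, with $y_i$ uniform on the interval $(0,\Gamma^i)$. Every entry in group $i$ equals $\xi_iy_i$, and all other entries are $0$. The distance is $ku$ under $\mathcal U_k$ and $(k+g)u$ under $\mathcal U_{k+g}$. Both lie in $[T/2,2T]$.

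Run the algorithm for at most $q=\lfloor10Q\rfloor$ queries. \emph{Accept} if it stops with an output of at most $(1+\eps)ku$. This happens with probability at least $0.89$ under $\mathcal U_k$, and at most $\delta$ under $\mathcal U_{k+g}$.

\paragraph*{The first bound: simulating the queries.}
Every answer has the form $\sum_iv_i\xi_iy_i$, for a known vector $\mathbf v\in\{0,\dots,n\}^N$. The idea is that, once earlier answers have been eliminated, the largest remaining term hides all the smaller ones.

We maintain a set of \emph{pivots} $i$, all with $\xi_i=1$. Each pivot has a number $\alpha_i$, specified below, and a vector $\mathbf w^i$ with $w^i_i=1$ and $w^i_j=0$ for $j>i$. To answer $\mathbf v$, start with $\mathbf w=\mathbf v$ and $a=0$. While $\mathbf w\ne0$, take the largest $i$ with $w_i\ne0$ and do the following.
\begin{enumerate}
\item If $i$ is not a pivot, read $\xi_i$, unless it is already known. If $\xi_i=0$, set $w_i=0$. If $\xi_i=1$, make $i$ a pivot with $\mathbf w^i=\mathbf w/w_i$.
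\item If $i$ is now a pivot, add $w_i\alpha_i$ to $a$, and then subtract $w_i\mathbf w^i$ from $\mathbf w$.
\end{enumerate}
Return $a$. Creating a pivot makes $\mathbf w$ zero, so each query stops reading at its first new one.

With the choice $\alpha_i=\sum_jw^i_j\xi_jy_j$, the quantity $a+\sum_jw_j\xi_jy_j$ is invariant, so the answers are the true ones. The simulation instead draws $\mathbf y$ itself and uses $\alpha_i=y_i$, which needs no further bits of $\xi$. We claim that this changes the acceptance probability by $o(1)$ as $\Gamma\to\infty$.

Fix $\xi$ and a sequence of at most $q$ queries. These determine the pivots and the vectors $\mathbf w^i$, and there are finitely many cases. Consider the linear map that replaces $y_i$ by $\sum_jw^i_j\xi_jy_j$ at each pivot and fixes the other coordinates. It is triangular with unit diagonal, so it preserves volume. On the box $\prod_i(0,\Gamma^i)$ it moves coordinate $i$ by at most $K'\Gamma^{i-1}$, where $K'$ depends only on $n$, $N$ and $q$. Thus the image of $\mathbf y$ is uniform on a set with the volume of the box, and lies in the box with probability at least $1-2K'N/\Gamma$. It follows that the true and the simulated answers to this fixed sequence are within total variation distance $2K'N/\Gamma$.

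Now fix the coins of the algorithm. The event that it asks exactly this sequence and accepts is determined by the answers to this sequence. Summing over the finitely many sequences proves the claim, uniformly in the coins and in $\xi$.

Under $\mathcal U_k$, the bits that are read appear as in a uniformly random arrangement of $\xi$, and the simulation stops reading by the $q$-th one. Suppose that $q\le k/10^4$. The expected position of the $q$-th one is $q(N+1)/(k+1)\le4q$. So more than $N/1000$ bits are needed with probability at most $0.1$, and we reject in that case. For large $\Gamma$, the resulting procedure contradicts Lemma~\ref{lem:bits}. Hence $Q=\Omega(k)$.

\paragraph*{The second bound.}
Let $s=\lfloor\sqrt{T/k}\rfloor$ and $N=\lfloor n/s\rfloor$. If $N<4k$, then $n\sqrt{k/T}\le n/s<4k$, and the first bound suffices. Otherwise let $\B$ have $N$ diagonal blocks of size $s\times s$, with block $i$ filled with $\xi_i$, and zeros elsewhere. The two distances $ks^2$ and $(k+g)s^2$ lie in $[T/4,2T]$. Each query is answered by reading at most one bit. Accept if the algorithm stops within $10Q$ queries and outputs at most $(1+\eps)ks^2$. The acceptance probabilities are again at least $0.89$ and at most $\delta$. Lemma~\ref{lem:bits} gives $10Q>N/1000$, so $Q=\Omega(n\sqrt{k/T})$.

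\paragraph*{The third bound.}
We may assume $Q\le n/12$. Let $m=\lceil\sqrt T\rceil\le n/8$ and $s=\lceil\sqrt{3\eps T}\rceil\le m$. Let $\B_0$ have $T$ ones inside $[m]\times[m]$, and zeros elsewhere. Choose a uniformly random $s$-subset $I$ of $[n]\setminus[m]$, and obtain $\B_I$ from $\B_0$ by filling $I\times I$ with ones. The distance of $\B_I$ from $\A$ lies in $[(1+3\eps)T,5T]$.

On $\B_0$, with probability at least $1/3$, the algorithm makes at most $3Q$ queries and outputs at most $(1+\eps)T$. Fix such coins. The set $I$ avoids the indices of all queried lines with probability at least $(1-4Q/n)^s\ge e^{-8Qs/n}$. The algorithm then gives the same output on $\B_I$, where it is wrong. So $\delta\ge\frac13e^{-8Qs/n}$, and $Q\ge n\ell/(16s)$. Since $s\le2\max\{1,\sqrt{3\eps T}\}$, this proves the third bound and the theorem.\qed

\subsection{Proof of Theorem~\ref{theo:one}(ii)}
Let a one-round algorithm make $Q$ queries in expectation. Put $s=\lceil32\sqrt T\rceil\le n$, and mark $N=\lfloor n/s\rfloor$ disjoint diagonal blocks of size $s\times s$. Each line meets at most one block, and the distribution of the queries does not depend on the input. So the lines of some fixed block receive at most $Q/N$ queries in expectation.

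Place an arbitrary $s\times s$ input in this block, with zeros elsewhere. We get an algorithm for $s\times s$ matrices that makes at most $Q/N$ expected queries and succeeds with probability $2/3$ whenever $D\ge T$. Apply Theorem~\ref{theo:lower} with $s$ and $4T$ in place of $n$ and $T$. It gives $Q/N=\Omega(\min\{\eps^{-2},T\})=\Omega(\eps^{-2})$, so $Q=\Omega(n/(\eps^2\sqrt T))$.\qed

\section{Conclusion}
The algorithm of Theorem~\ref{theo:main} looks only at whether an answer is zero. Its analysis applies to any test that is positive on sets with a nonzero sum and negative on sets with no mismatch.

This bears on the open problem of~\cite{BGM}, which concerns the oracle $\textsc{Dec-IP}_\R$ that tells whether a line is orthogonal to a given real vector. Suppose that both matrices are binary and $\A$ is known. Let $a$ be the sum of the line of $\A$ over $S$. If $a=0$, query the line of $\B$ with $\mathbf 1_S$. Otherwise pick $j\in S$ at which $\A$ has a one, and query $\mathbf e_j$. Either this exposes a mismatch, or $\B$ has a one at $j$, and then the query $\mathbf 1_S-a\mathbf e_j$ decides whether the two sums agree. So Theorem~\ref{theo:main} holds for $\textsc{Dec-IP}_\R$ in this case. For general real matrices that oracle is insufficient, since it cannot tell $\B=\A$ from $\B=2\A$.

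\paragraph*{Open problems.}
Can the term $L^5/\eps$ be removed from Theorem~\ref{theo:high}, and can $L$ be replaced by $\ln(1/\delta)$ for all $\delta$? Our proof of the term $\ell/\eps^2$ in Theorem~\ref{theo:lower} uses real entries. What is the exact complexity for binary matrices?

\appendix
\section{Probability results}\label{sec:prob}
\begin{pre}[{\bf Bernstein's inequality}]
Let $X$ be a sum of independent random variables, each of which is within $b$ of its mean. Then, for $u>0$,
\[
\pr(|X-\E X|\ge u)\le2\exp\Big(-\frac{u^2}{2\Var X+2bu/3}\Big).
\]
\end{pre}

\begin{pre}[{\bf Gin\'e, Lata{\l}a and Zinn~\cite[Theorem 3.3]{GLZ}}]\label{pre:glz}
Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent random variables. Let $h_{ij}$ be bounded functions with $\E h_{ij}(X_i,y)=\E h_{ij}(x,Y_j)=0$ for all values $x$ of $X_i$ and $y$ of $Y_j$. Define
\begin{align*}
a_1&=\max_{i,j}\|h_{ij}\|_\infty,\\
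a_2^2&=\max\Big\{\sup_{j,y}\sum_i\E h_{ij}(X_i,y)^2,\ \sup_{i,x}\sum_j\E h_{ij}(x,Y_j)^2\Big\},\\
a_3^2&=\sum_{i,j}\E h_{ij}(X_i,Y_j)^2,\\
a_4&=\sup\Big\{\E\sum_{i,j}h_{ij}(X_i,Y_j)f_i(X_i)g_j(Y_j)\ :\ \sum_i\E f_i(X_i)^2\le1,\ \sum_j\E g_j(Y_j)^2\le1\Big\}.
\end{align*}
There is an absolute constant $K_2$ such that, for all $u>0$,
\[
\pr\Big(\Big|\sum_{i,j}h_{ij}(X_i,Y_j)\Big|\ge u\Big)\le K_2\exp\Big(-\frac1{K_2}\min\Big\{\frac{u^2}{a_3^2},\ \frac u{a_4},\ \Big(\frac u{a_2}\Big)^{2/3},\ \Big(\frac u{a_1}\Big)^{1/2}\Big\}\Big).
\]
\end{pre}

\end{document}
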